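# FedRootWeight: Strategy-Proof Asynchronous Federated Learning via Square-Root Staleness Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

In asynchronous federated learning (AFL), a client can change the global model simply by slowing down. FedStaleWeight guards against this by making sure that throttling never raises a client's share of the aggregation weight. We ask which weightings ensure that throttling never lowers the client's own loss. For weighted risk minimization with smooth, strongly convex losses and Gaussian gradient noise, we characterize all of them. Among rules that treat clients symmetrically and weight each client's updates evenly, exactly one qualifies: each update is weighted by the *square root* of its staleness. This rule also resists coalitions, while every rule that normalizes within the buffer can be manipulated by an unbounded factor. We then prove a variance lower bound for approximately strategy-proof rules, which the square-root rule attains at every speed profile. Finally, we give a buffered algorithm, FedRootWeight, that achieves this error rate under general noise with no bound on staleness. Its incentive ratio tends to one, uniformly in the ratios between client speeds.

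## 1 Introduction

### 1.1 Motivation and Background

An AFL server applies updates as they arrive, so fast clients shape the model more than slow ones. Ma, Tu, Chen and Janapa Reddi [1] observed that correcting this imbalance is a mechanism design problem, since a fast client can pretend to be slow. Their rule, FedStaleWeight, makes weights linear in expected staleness and normalizes them within each buffer. They argue that it is truthful when a client's utility is its *influence*, meaning its share of the total weight.

Influence serves there as a proxy for accuracy. A client that throttles, however, changes three things:

- *Its own influence.* This is the effect that the proxy captures.
- *The balance among the others.* Weight can move toward clients whose data resembles its own.
- *The noise in the model.* Fewer updates with larger weights can carry more noise or less.

We show that controlling all three leaves the server almost no freedom. FedStaleWeight aims to fix the sum of each client's weights. Strategy-proofness for the loss requires fixing the sum of their *squares*, up to a common scale.

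### 1.2 Our Contribution

Suppose that there are $n$ clients and that client $j$ delivers $m_j$ updates.

1. We characterize every timing-based weighting under which throttling never lowers a client's expected loss (Theorem 1). The only symmetric, even one gives client $j$ influence proportional to $\sqrt{m_j}$.
2. We show that if throttling can reduce a client's excess loss by at most a factor $\rho$, then a symmetric rule has variance at least $n/(\rho(\sum_j\sqrt{m_j})^2)$ (Theorem 2). This uses only one-dimensional quadratic losses. The square-root rule attains the bound with $\rho=1$.
3. We carry the upper and lower bounds over to buffered asynchronous SGD with stale gradients, with constants that do not depend on client speeds (Theorem 3).
4. We give an explicit instance in which a FedStaleWeight client throttles, loses influence, and obtains its ideal model.

## 2 Related Work

**Weighting in AFL.** The main existing schemes make influence either proportional to speed or equal across clients.

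- *FedBuff:* Nguyen et al. [2] average a buffer of updates, optionally discounting staleness $\tau$ by $(1+\tau)^{-1/2}$.
- *FedStaleWeight:* Ma et al. [1] is the closest work. We keep its strategy space, in which a client may choose a lower speed, and replace its utility by the client's loss.
- *Rescaled ASGD:* Mahran et al. [3] scale steps by computation time and obtain the optimal leading time complexity for the equally weighted non-convex objective. They do not consider incentives. Our rates concern a differently weighted objective.

**Incentives in learning.** Other work uses different strategies or gives the server more instruments.

- *Data contribution:* Karimireddy et al. [4] and Chen et al. [5] deter free-riding by returning models or data of different quality to different clients. Procaccia et al. [6] study contributions to a pooled, unweighted sample.
- *Coalitions:* Donahue and Kleinberg [7] analyze which clients prefer to federate, given the bias and variance of the shared model.
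- *Gradient scaling:* Chakarov et al. [8] also consider clients that care about their own loss. They use payments to discourage inflated gradients.

We use one shared model and no payments. To our knowledge, the weights that are strategy-proof in this setting have not been determined before.

**Borrowed ideas.** Square-root weights appear for other purposes in Penrose's voting rule [9] and in Stouffer's method for combining studies [10]. The ratio argument in Appendix B is in the style of Luce [11] and Skaperdas [12]. Appendix C adapts iterate averaging [13] and virtual iterates [14]. The exchange inequality (5) is a standard fact about weighted sums of objectives.

## 3 Preliminaries

### 3.1 Asynchronous FL Setting

There are $n\ge2$ clients, and training occupies the time interval $[0,1]$. The *speed* $m_j$ of client $j$ lies in a set $S$ of positive integers. The client delivers an update at each time $k/m_j$, for $k=1,\dots,m_j$. The server empties its buffer whenever it holds $b$ updates.

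A *rule* assigns to each profile $m\in S^n$ nonnegative weights $a_{jk}(m)$, one per update, with total one. Define

$$u_j=\sum_k a_{jk},\qquad \nu_j^2=\sum_k a_{jk}^2,\qquad v^2=\sum_j\nu_j^2. \tag{1}$$

We call $u_j$ the *influence* of client $j$ and require it to be positive. We call $v^2$ the *variance* of the rule. The profile determines the staleness and the buffer companions of every update, so a rule may depend on both.

A rule is *even* if $a_{jk}=u_j/m_j$ for all $j,k$. It is *symmetric* if permuting the speeds permutes the weights.

### 3.2 Defining Strategy-Proofness Through Loss

An *instance* gives each client a covariance matrix $\Sigma_j$ and a smooth, strongly convex loss $F_j:\mathbb R^d\to\mathbb R$ with Lipschitz Hessian. The $k$th sample of client $j$ has loss $F_j(w)+\langle\zeta_{jk},w\rangle$, where the $\zeta_{jk}\sim\mathcal N(0,\Sigma_j)$ are independent. Gaussian mean estimation is a special case.

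The *ideal output* of a rule minimizes the weighted sum of the sample losses. It has the law of

$$\hat w(m)=\arg\min_w\ \sum_j u_jF_j(w)+\Big\langle\sum_j\nu_j\xi_j,\,w\Big\rangle, \tag{2}$$

with independent $\xi_j\sim\mathcal N(0,\Sigma_j)$. Theorem 3 shows that averaged asynchronous SGD with an even rule reproduces this output to first order. If every client has loss $w^2/2$ and unit noise, the mean squared error of $\hat w$ is $v^2$.

For a random model $X$, write $\mathcal E_i(X)=\mathbb E F_i(X)-\min F_i$. A rule has *incentive ratio* at most $\rho\ge1$ if

$$\mathcal E_i(\hat w(m))\le\rho\,\mathcal E_i(\hat w(m')) \tag{3}$$

on every instance, whenever $m'$ is obtained from $m$ by lowering $m_i$. It is *strategy-proof* if this holds with $\rho=1$. It is *group strategy-proof* if, whenever several clients lower their speeds, at least one of them does not gain.

## 4 Algorithm

### 4.1 Solving the Incentive Problem

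Let $\Phi=\sum_j\sqrt{m_j}$. The *square-root rule* is the even rule with $u_j=\sqrt{m_j}/\Phi$. It has $\nu_j=1/\Phi$ and $v^2=n/\Phi^2$. Multiplying the objective in (2) by $\Phi$ gives

$$\sum_j\phi_jF_j(w)+\Big\langle\sum_j\xi_j,\,w\Big\rangle,\qquad \phi_j=\sqrt{m_j}. \tag{4}$$

The noise term does not involve the speeds. A client that throttles therefore only lowers the coefficient of its own loss.

Let $\hat w$ and $\hat w'$ minimize two such objectives, with coefficients $\phi$ and $\phi'$ and the same noise term. Adding the two optimality inequalities gives

$$\sum_j(\phi_j-\phi_j')\big(F_j(\hat w')-F_j(\hat w)\big)\ge0. \tag{5}$$

Under this coupling, a lone client that lowers its coefficient does not gain for any value of the noise.

### 4.2 Deriving the Weights From Staleness

An update of client $j$ has age $1/m_j$ on delivery, and its weight is proportional to the square root of that age. Ma et al. [1] identify $\sum_l m_l/m_j$ with $b\,\mathbb E[\tau_j]+1$, where $\tau_j$ is staleness counted in model versions. In their variables, our weight is proportional to $\sqrt{b\,\mathbb E[\tau_j]+1}$ and is not normalized within the buffer.

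The argument also covers irregular schedules chosen in advance. Suppose client $j$ partitions $[0,1]$ into at most $m_j$ jobs of lengths $\ell_k$, and job $k$ receives weight $\sqrt{\ell_k}$. The squared weights sum to one, so the law of the noise in (4) is unchanged. The weights sum to at most $\sqrt{m_j}$ by Cauchy–Schwarz. By (5), no such schedule gives the client a better ideal output.

### 4.3 Algorithm

Simultaneous deliveries are processed in a fixed order, before any client pulls the model. We write $w(t)$ for the model after this processing at time $t$.

**Algorithm 1: `FedRootWeight-server`**

> **Input:** buffer size $b$, reported speeds $m$, initial model $w_0$.
>
> 1. Set $a_j=1/(\Phi\sqrt{m_j})$ and $v=\sqrt n/\Phi$.
> 2. Set $\eta=v^{-1/2}$ and $t_0=v^{1/3}$.
> 3. On receiving $g$ from client $j$, add $a_jg$ to the buffer.
> 4. When the buffer has $b$ entries, subtract $\eta$ times their sum from $w$ and empty it.
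>
> **Output:** $\bar w=(1-t_0)^{-1}\int_{t_0}^1w(t)\,dt$.

**Algorithm 2: `FedRootWeight-client`**

> For $k=1,\dots,m_j$:
>
> 1. Pull the model at time $s_{jk}=(k-1)/m_j$.
> 2. Compute $g_{jk}=g_j(w(s_{jk});\zeta_{jk})$ on a fresh sample.
> 3. Deliver it at time $k/m_j$.

Any other even rule can be run in the same way, using $a_j=u_j/m_j$ and the corresponding $v$.

## 5 Theoretical Results

We state the results here and prove them in Appendices A–C.

**Theorem 1 (Characterization).** *A rule is strategy-proof if and only if there are constants $c_j>0$ and nondecreasing functions $\phi_j:S\to(0,\infty)$ such that, for all $m$ and $j$,*

$$u_j(m)=\frac{\phi_j(m_j)}{P(m)},\qquad \nu_j(m)=\frac{c_j}{P(m)},\qquad P(m)=\sum_l\phi_l(m_l). \tag{6}$$

*Every such rule is group strategy-proof. An even rule is strategy-proof if and only if $u_j\propto c_j\sqrt{m_j}$ for constants $c_j>0$. In particular, the square-root rule is the only symmetric, even, strategy-proof rule.*

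No continuity is assumed, and $S$ may contain as few as two speeds. The next result limits what can be gained by relaxing strategy-proofness.

**Theorem 2 (Lower bounds).** *Consider only one-dimensional quadratic instances.*

*(a) Let $n\ge3$, and suppose a rule has incentive ratio at most $\rho<\infty$. Then every $m\in S^n$ has a reordering $\tilde m$ with*

$$v(\tilde m)^2\ \ge\ \frac{n}{\rho\,\big(\sum_j\sqrt{m_j}\big)^2}.$$

*For a symmetric rule, this holds at $m$ itself.*

*(b) Let $b,\kappa b\in S$ for an integer $\kappa\ge2$. A rule that gives every buffer the same total weight has incentive ratio at least $\kappa/(4b^2)$.*

**Notation.** For the algorithm we allow non-Gaussian noise that depends on the model. Write $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$ and $\epsilon_j(w;\zeta)=g_j(w;\zeta)-\nabla F_j(w)$. Let $w^*$ minimize $f=\sum_ju_jF_j$, and put

$$H=\nabla^2f(w^*),\qquad N(x)=\sum_{j,k}a_j\,\epsilon_j(x;\zeta_{jk}),\qquad \beta=v^{1/6}+\Big(\min_jm_j\Big)^{-1/2}.$$

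Since $v\le1$, we have $\beta\le2$.

**Assumption 1 (Regular losses).** For all $j$, $\mu I\preceq\nabla^2F_j\preceq LI$ with $\mu>0$, and $\nabla^2F_j$ is $K$-Lipschitz.

**Assumption 2 (Unbiased, regular noise).** Samples are independent, and identically distributed within each client. For all $j,w,w'$,

$$\mathbb E\,\epsilon_j(w;\zeta)=0,\qquad \|\epsilon_j(w_0;\zeta)\|_4\le\sigma,\qquad \|\epsilon_j(w;\zeta)-\epsilon_j(w';\zeta)\|_4\le L\|w-w'\|.$$

**Assumption 3 (Nondegenerate noise).** For all $j$ and $w$, $\|\epsilon_j(w;\zeta)\|_2\ge\sigma_0>0$.

The positive constants $C,v_0,\beta_0$ below depend only on $n,b,\mu,L,K,\sigma$ and $\max_j\|\nabla F_j(w_0)\|$, and in part (b) on $\sigma_0$. They do not depend on the speeds or the weights.

**Theorem 3 (Buffered asynchronous SGD).** *Suppose Assumptions 1 and 2 hold.*

*(a) For any even rule and any profile with $v\le v_0$,*

$$\big\|\bar w-w^*+H^{-1}N(w^*)\big\|_2\le Cv\beta .$$

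*In particular, FedRootWeight satisfies $\mathbb E\|\bar w-w^*\|^2\le Cn/\Phi^2\le Cn/\sum_jm_j$.*

*(b) Suppose Assumption 3 also holds. If a nonempty set of FedRootWeight clients lowers its speeds, changing $m$ to $m'$ with $\beta(m')\le\beta_0$, then some member $i$ has*

$$\mathcal E_i(\bar w(m))\le\big(1+C\beta(m')\big)\,\mathcal E_i(\bar w(m')).$$

*(c) Let $n\ge3$, let $S$ be all positive integers, and take an even rule with $u(Tm)=u(m)$ for all $T\in S$. Suppose that, for some $\rho\ge1$,*

$$\mathcal E_i(\bar w(Tm))\le(\rho+o(1))\,\mathcal E_i(\bar w(Tm'))\quad\text{as }T\to\infty$$

*on each one-dimensional quadratic instance, whenever $m'$ lowers only $m_i$. Then the conclusion of Theorem 2(a) holds.*

Part (a) applies even if some client delivers a single update. Part (b) needs every client to deliver at least a constant number of updates, but allows arbitrary ratios between speeds.

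## 6 Worked Examples

The numbers in this section are computed from formulas. We report no training experiments.

### 6.1 Manipulating Existing Rules

**FedStaleWeight.** Take $n=3$ and $b=2$. For ease of calculation, fill buffer slots independently with probabilities $p_j\propto m_j$, as under Poisson arrivals. Normalizing the weights $1/p_j$ in each buffer gives long-run influence

$$u_i=p_i^2+\sum_{j\ne i}\frac{2p_ip_j^2}{p_i+p_j}.$$

Speeds in ratio $(2,1,2)$ give $u=(28,19,28)/75$. If client 1 halves its speed, then $u=(7,7,10)/24$.

Let $F_j(w)=(w-\theta_j)^2/2$ with $\theta=(0,10,-7)$ and no noise. The minimizer of $\sum_ju_jF_j$ moves from $-2/25$ to $0$. Client 1 loses influence and obtains its ideal model, while client 3 is harmed.

**Power rules.** Consider the even rule $u_j\propto m_j^\gamma$, which has $v^2=\sum_jm_j^{2\gamma-1}/(\sum_jm_j^\gamma)^2$.

For $1/2<\gamma<1$, it fails even when all clients have loss $w^2/2$ and unit noise. Let the other clients have a large speed $k$, and let one client slow from 2 to 1. The numerator falls by a relative amount of order $k^{1-2\gamma}$. The denominator falls only by a relative amount of order $k^{-\gamma}$, so the client gains.

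For $0\le\gamma<1/2$, which includes equal influence, failure requires a non-quadratic loss. Throttling weakly lowers the coefficient $m_i^\gamma$, which cannot help by (5). It also raises the noise scale $m_i^{\gamma-1/2}$, which by Jensen's inequality cannot help when $\hat w$ is affine in the noise. With a non-quadratic loss, extra noise shifts the mean of $\hat w$, and a client can exploit that shift (Appendix A).

### 6.2 Fairness and Variance

The experiments in [1] use ten fast and five slow clients, with mean delays $1.5$ and $10$. The table uses these speeds, and then makes the slow clients 100 times slower. Variances are relative to plain averaging.

| Rule | Total influence of slow clients | Variance | Influence, 100× slower | Variance, 100× slower |
|---|---|---|---|---|
| Plain averaging | 7.0% | 1 | 0.07% | 1 |
| Square root | 16.2% | 1.13 | 1.9% | 1.44 |
| Equal influence | 33.3% | 2.07 | 33.3% | 149 |

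## 7 Discussion

When clients care about their own loss, incentives determine how much a slow client should be compensated. Under the square-root rule, a speed ratio $\kappa$ becomes an influence ratio $\sqrt\kappa$, so the rule removes only part of the advantage of fast clients. Its variance, unlike that of equal influence, stays within a factor $n$ of plain averaging however slow the stragglers are. Theorems 1 and 2(a) also apply with $m_j$ read as a dataset size, in which case they concern the incentive to withhold data.

Our results have several limits. Exact strategy-proofness is proved for the ideal output (2), and the guarantee for SGD is approximate. Rules may use timing but not the contents of gradients. As in [1], clients do not falsify updates and computation is free. Clients must also participate: no rule with positive influences can prevent withdrawal, because a sufficiently noisy client would prefer to be ignored. Non-convex training, and clients that adapt their speed to the models they observe, remain open.

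## References

[1] J. Ma, A. Tu, Y. Chen, V. Janapa Reddi. FedStaleWeight: Buffered asynchronous federated learning with fair aggregation via staleness reweighting. arXiv:2406.02877, 2024.

[2] J. Nguyen et al. Federated learning with buffered asynchronous aggregation. AISTATS, 2022.

[3] A. Mahran, A. Maranjyan, P. Richtárik. Rescaled asynchronous SGD: Optimal distributed optimization under data and system heterogeneity. arXiv:2605.13434, 2026.

[4] S. P. Karimireddy, W. Guo, M. I. Jordan. Mechanisms that incentivize data sharing in federated learning. arXiv:2207.04557, 2022.

[5] Y. Chen, X. Zhu, K. Kandasamy. Mechanism design for collaborative normal mean estimation. arXiv:2306.06351, 2023.

[6] A. D. Procaccia, H. Shao, I. Shapira. Incentives in federated learning with heterogeneous agents. arXiv:2509.21612, 2025.

[7] K. Donahue, J. Kleinberg. Model-sharing games: Analyzing federated learning under voluntary participation. AAAI, 2021.

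[8] D. Chakarov, N. Tsoy, K. Minchev, N. Konstantinov. Incentivizing truthful collaboration in heterogeneous federated learning. arXiv:2412.00980, 2024.

[9] L. S. Penrose. The elementary statistics of majority voting. Journal of the Royal Statistical Society, 1946.

[10] S. A. Stouffer et al. *The American Soldier*, Vol. 1. Princeton University Press, 1949.

[11] R. D. Luce. *Individual Choice Behavior*. Wiley, 1959.

[12] S. Skaperdas. Contest success functions. Economic Theory, 1996.

[13] B. T. Polyak, A. B. Juditsky. Acceleration of stochastic approximation by averaging. SIAM Journal on Control and Optimization, 1992.

[14] K. Mishchenko, F. Bach, M. Even, B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. arXiv:2206.07638, 2022.

# Appendix

## A Proof of the Characterization

**Sufficiency.** Suppose (6) holds. After multiplication by $P(m)$, the objective in (2) has coefficients $\phi_j(m_j)$ and noise $\sum_jc_j\xi_j$. Use the same $\xi_j$ for two profiles $m'\le m$. Then (5) holds, and its coefficients $\phi_j(m_j)-\phi_j(m_j')$ are nonnegative and vanish outside the deviating set.

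If all of them vanish, the output is unchanged. Otherwise, taking expectations in (5) shows that some client with a positive coefficient does not gain. The rule is therefore group strategy-proof.

**Necessity.** Let $q(x)=2x+\sqrt{1+x^2}$, so that $1<q'<3$ and $0<q''\le1$. Let $G$ satisfy $G'=q^{-1}$. Then $1/3<G''<1$ and $G'''$ is bounded, so $G$ is an admissible loss.

Fix clients $i\ne j$ and any client $l$, possibly equal to $i$ or $j$. Let $m'$ be obtained from $m$ by lowering $m_i$. For $\delta>0$ and $A\in\mathbb R$, take the instance

$$F_j=G,\qquad F_k(w)=\tfrac\delta2(w-A)^2\ \ (k\ne j),\qquad \Sigma_l=1,\qquad \Sigma_k=0\ \ (k\ne l).$$

With $Z=-\xi_l$ standard normal, the output solves

$$u_jG'(\hat w)+\delta(1-u_j)(\hat w-A)=\nu_lZ.$$

Put $s=\nu_l/u_j$. The left side has slope at least $u_j/3$ in $\hat w$. Evaluating it at $q(sZ)$ therefore gives

$$|\hat w-q(sZ)|\le 3\delta\,|q(sZ)-A|/u_j.$$

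Hence $\hat w\to q(sZ)$ in $L^2$ as $\delta\to0$. The same holds at $m'$, with $s'$ in place of $s$. Dividing client $i$'s inequality (3) by $\delta/2$ and letting $\delta\to0$ gives

$$\mathbb E\,(q(sZ)-A)^2\le\mathbb E\,(q(s'Z)-A)^2\qquad\text{for every }A\in\mathbb R.$$

The difference of the two sides is affine in $A$ and never positive, so its slope is zero. Thus $\mathbb E\,q(sZ)=\mathbb E\,q(s'Z)$. Since $\mathbb E\,q(sZ)=\mathbb E\sqrt{1+s^2Z^2}$ is strictly increasing in $s>0$, we get $s=s'$.

We have shown that $\nu_l/u_j$ does not depend on $m_i$ whenever $i\ne j$. This has two consequences.

- Every ratio $\nu_l/\nu_{l'}$ is independent of every coordinate of $m$. Hence $\nu_l=c_l/P(m)$ for constants $c_l>0$ and some positive function $P$.
- The quantity $\phi_j=c_ju_j/\nu_j$ depends only on $m_j$.

It follows that $u_j=\phi_j(m_j)/P$, and summing over $j$ identifies $P$ as in (6).

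For monotonicity, take no noise, $F_i=w^2/2$, and $F_k=(w-1)^2/2$ for $k\ne i$. Client $i$ has excess loss $(1-u_i)^2/2$. So $u_i$, and hence $\phi_i$, is nondecreasing in $m_i$.

Finally, an even rule has $\nu_j=u_j/\sqrt{m_j}$, so (6) is equivalent to $u_j\propto c_j\sqrt{m_j}$. Symmetry at a profile of equal speeds makes the $c_j$ equal. ∎

## B Proof of the Lower Bounds

**Part (a), step 1: influences have ratio form.** Let $i,j,k$ be distinct, and let $m'$ be obtained from $m$ by lowering $m_i$. Take noiseless losses $(w-\theta_l)^2/2$ with

$$\theta_j=u_k(m'),\qquad\theta_k=-u_j(m'),\qquad\theta_l=0\ \text{ otherwise}.$$

Then $\hat w(m')=0=\theta_i$. Since $\rho$ is finite, (3) forces $\hat w(m)=0$. Thus $u_j/u_k$ is the same at $m$ and $m'$, so it is a function $Q_{jk}(m_j,m_k)$ of two coordinates only. These functions satisfy $Q_{jk}=Q_{jl}Q_{lk}$.

Fix $o\in S$. For any $l\ne j$, define $\phi_j(x)=u_l(o,\dots,o)\,Q_{jl}(x,o)$. By the product identity, this does not depend on $l$. Choosing $l\notin\{j,k\}$ gives $Q_{jk}(x,y)=\phi_j(x)/\phi_k(y)$. Therefore

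$$u_j(m)=\phi_j(m_j)/P(m),\qquad P(m)=\sum_l\phi_l(m_l).$$

**Step 2: a lower bound on each client's noise.** Let only client $i$ be noisy, with $\Sigma_i=1$. Take $F_i=\delta w^2/2$ and $F_l=w^2/2$ for $l\neq i$. Then

$$\mathcal E_i(\hat w)=\frac\delta2\cdot\frac{\nu_i^2}{(\delta u_i+1-u_i)^2}.$$

Let $m^+$ be $m$ with $m_i$ replaced by some $x\ge m_i$ in $S$. Apply (3) to the move from $m^+$ to $m$, and let $\delta\to0$. The product $P\cdot(1-u_i)$ does not depend on coordinate $i$, so

$$\sqrt\rho\,P(m)\,\nu_i(m)\ \ge\ P(m^+)\,\nu_i(m^+)\ \ge\ \phi_i(x)/\sqrt x.$$

The last step is the Cauchy–Schwarz bound $\nu_i(m^+)\ge u_i(m^+)/\sqrt x$.

Define $\Psi_i(y)=\sup\{\phi_i(x)/\sqrt x: x\in S,\ x\ge y\}$. This function is finite and nonincreasing, and $\phi_i(y)\le\Psi_i(y)\sqrt y$. Squaring the last display and summing over clients gives, at every profile,

$$\rho\,v(m)^2\ \ge\ \frac{\sum_i\Psi_i(m_i)^2}{P(m)^2}\ \ge\ \frac{\sum_i\Psi_i(m_i)^2}{\big(\sum_i\Psi_i(m_i)\sqrt{m_i}\big)^2}.$$

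**Step 3: choosing the order.** Sort the given speeds as $x_1\le\dots\le x_n$. For $k=1,\dots,n$, assign $x_k$ to an unassigned client $j_k$ that maximizes $\Psi_j(x_k)$. Call the resulting profile $\tilde m$, and put $\psi_k=\Psi_{j_k}(x_k)$.

Then $\psi_k\ge\Psi_{j_{k+1}}(x_k)\ge\psi_{k+1}$, so the sequences $\psi_k$ and $\sqrt{x_k}$ are oppositely ordered. Chebyshev's sum inequality and Cauchy–Schwarz give

$$\sum_k\psi_k\sqrt{x_k}\le\frac\Phi n\sum_k\psi_k\le\frac\Phi{\sqrt n}\Big(\sum_k\psi_k^2\Big)^{1/2}.$$

Step 2 now yields $\rho\,v(\tilde m)^2\ge n/\Phi^2$.

**Part (b).** At $m=(\kappa b,\dots,\kappa b)$, some client $i$ has $u_i\ge1/n$, and so $\nu_i^2\ge1/(n^2\kappa b)$. Let this client slow to speed $b$. There are now $(n-1)\kappa+1$ buffers, so each update has weight at most $1/((n-1)\kappa)$. Hence $\nu_i^2\le b/((n-1)\kappa)^2$ after the deviation.

If all losses are $w^2/2$ and only client $i$ is noisy, with $\Sigma_i=1$, its excess loss is $\nu_i^2/2$. The incentive ratio is therefore at least $(n-1)^2\kappa/(n^2b^2)\ge\kappa/(4b^2)$. ∎

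## C Proof of Convergence and Approximate Strategy-Proofness

The constant $C$ may change from line to line. We take $v_0$ small enough that $t_0\le1/2$. For $t\in[s_{jk},s_{jk}+1/m_j)$, write $s_j(t)=s_{jk}$, $g_j(t)=g_{jk}$ and $\epsilon_j(t)=\epsilon_{jk}$, where $\epsilon_{jk}=\epsilon_j(w(s_{jk});\zeta_{jk})$.

| Description | Symbol |
|---|---|
| Virtual iterate | $z(t)=w_0-\eta\int_0^t\sum_ju_jg_j(s)\,ds$ |
| Accumulated noise | $M(t)=\int_0^t\sum_ju_j\epsilon_j(s)\,ds$ |
| Lag of client $j$ | $\Delta_j(t)=\eta u_j\int_0^tg_j(s)\,ds-\eta a_j\sum_{k\text{ applied by time }t}g_{jk}$ |
| Moment bound | $B=1+\sup_t\lVert w(t)-w^*\rVert_4$ |
| Largest update weight | $a=\max_ja_j$ |

By construction, $w=z+\sum_j\Delta_j$. Since $v^2=\sum_ju_j^2/m_j$,

$$u_j\le v\sqrt{m_j},\qquad a\le v\min(1,\beta). \tag{7}$$

Strong convexity gives $\|w_0-w^*\|\le C$. There are finitely many updates, so $B<\infty$. Assumptions 1 and 2 give $\|g_{jk}\|_4,\|\epsilon_{jk}\|_4\le CB$.

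**Lemma 1.** *For $0\le s\le t\le1$,*

$$\|\Delta_j(t)\|_4\le CB\eta a_j,\qquad \|M(t)-M(s)\|_4\le CBv\sqrt{t-s}.$$

*Proof.* Applied jobs cancel in $\Delta_j(t)$. At most $b-1$ buffered jobs and one running job remain. Each contributes $\eta a_jg_{jk}$ times a number in $[0,1]$, which gives the first bound.

For fixed $j$, the $\epsilon_{jk}$ are martingale differences, because $w(s_{jk})$ depends only on jobs started before $s_{jk}$. For martingale differences $X_k$ in Euclidean space, the Burkholder and Minkowski inequalities give $\|\sum_kX_k\|_4\le C(\sum_k\|X_k\|_4^2)^{1/2}$.

Let $\ell_{jk}$ be the length of the overlap of job $k$ with $[s,t]$. Then $\sum_k\ell_{jk}^2\le(t-s)/m_j$. Client $j$'s part of the increment of $M$ is $u_j\sum_k\ell_{jk}\epsilon_{jk}$, whose $L^4$ norm is at most $CBu_j\sqrt{(t-s)/m_j}$. Now apply (7). ∎

### C.1 Proof of Theorem 3(a)

**Step 1: stability.** Fix $s\le t$. For $t'\in[s,t]$, put $y_s(t')=z(t')+\eta(M(t')-M(s))$. Almost everywhere,

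$$\dot y_s=-\eta\sum_ju_j\nabla F_j\big(w(s_j(t'))\big)=-\eta\big(\nabla f(y_s)+r\big),$$

where $\|r(t')\|\le L\sum_ju_j\|w(s_j(t'))-y_s(t')\|$. We split each difference into three parts:

- $\|w(s_j(t'))-z(s_j(t'))\|_4\le CB\eta a$, by Lemma 1.
- $\|z(s_j(t'))-z(t')\|_4\le CB\eta/m_j$, by the bound on the gradients.
- $\|z(t')-y_s(t')\|_4\le CB\eta v\sqrt{t-s}$, by Lemma 1.

Since $u_j/m_j\le a$, we get $\|r(t')\|_4\le CB\eta(a+v\sqrt{t-s})$. Strong convexity gives

$$\tfrac{d}{dt'}\|y_s-w^*\|\le-\eta\mu\|y_s-w^*\|+\eta\|r\|.$$

Integrating, taking $L^4$ norms and using Lemma 1 again,

$$\max\big(\|z(t)-w^*\|_4,\|w(t)-w^*\|_4\big)\le e^{-\mu\eta(t-s)}\|z(s)-w^*\|_4+CB\eta\big(a+v\sqrt{t-s}\big). \tag{8}$$

Taking $s=0$ gives $B\le C+CB\sqrt v$. Hence $B\le C$ when $v_0$ is small. The same choice then shows that $\sup_t\|z(t)-w^*\|_4\le C$ and

$$\|w(t)-w^*\|_4\le C\big(e^{-\mu\eta t}+\sqrt v\big)\qquad(0\le t\le1). \tag{9}$$

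Next take $s=t-t_0$ in (8). Since $e^{-\mu\eta t_0}=e^{-\mu v^{-1/6}}\le Cv\le C\sqrt v\,\beta$,

$$\max\big(\|z(t)-w^*\|_4,\|w(t)-w^*\|_4\big)\le C\sqrt v\,\beta\qquad(t_0\le t\le1). \tag{10}$$

**Step 2: staleness error.** For a path $x$, let $D_j(x)=u_j\int_0^1\|x(t)-x(s_j(t))\|\,dt$. If $x$ has total variation $V$, then $D_j(x)\le a_jV$. We bound $D_j$ on each term of $w=y_0-\eta M+\sum_l\Delta_l$.

*Drift.* We have $\int_0^1e^{-\mu\eta s_l(t)}dt\le1/m_l+1/(\mu\eta)$ and $\sum_lu_l\nabla F_l(w^*)=0$. By (9), the total variation of $y_0$ has $L^2$ norm at most

$$C\eta\sum_lu_l\big(1/m_l+1/\eta+\sqrt v\big)\le C.$$

Thus $\|D_j(y_0)\|_2\le Ca$.

*Noise.* Lemma 1 and (7) give $\|D_j(\eta M)\|_2\le C\eta v\,u_j/\sqrt{m_j}\le C\eta v^2$.

*Lag.* Lemma 1 gives $\|D_j(\Delta_l)\|_2\le C\eta u_ju_l/m_l$. The total variation of $\Delta_l$ is at most $2\eta a_l\sum_k\|g_{lk}\|$, which gives the second bound $C\eta u_ju_l/m_j$. The smaller of the two is at most $C\eta u_ju_l/\sqrt{m_jm_l}\le C\eta v^2$.

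Altogether,

$$\Big\|\sum_jD_j(w)\Big\|_2\le C\big(a+v^{3/2}\big)\le Cv\beta. \tag{11}$$

**Step 3: averaging.** By the definition of $z$,

$$\int_{t_0}^1\sum_ju_j\nabla F_j\big(w(s_j(t))\big)\,dt=\frac{z(t_0)-z(1)}\eta+M(t_0)-M(1).$$

The first two terms on the right have $L^2$ norm at most $Cv\beta$, by (10) and Lemma 1. By (11), replacing the integrand by $\nabla f(w(t))$ costs at most $Cv\beta$. By (10) and the Lipschitz Hessian, replacing it further by $H(w(t)-w^*)$ costs at most $Cv\beta^2\le Cv\beta$. Therefore

$$\|(1-t_0)H(\bar w-w^*)+M(1)\|_2\le Cv\beta.$$

Since $t_0\|M(1)\|_2\le Cv\beta$, it follows that $\|\bar w-w^*+H^{-1}M(1)\|_2\le Cv\beta$.

**Step 4: evaluating the noise at $w^*$.** Client $j$'s part of $M(1)-N(w^*)$ is a sum of martingale differences. By Assumption 2 and (9), its second moment is at most

$$L^2a_j^2\sum_k\mathbb E\|w(s_{jk})-w^*\|^2\le Ca_j^2\big(1+m_j\sqrt v\big)\le Cv^2\big(1/m_j+\sqrt v\big)\le Cv^2\beta^2.$$

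This proves the first claim. The second follows from $\|N(w^*)\|_2\le Cv$ and $\beta\le2$. ∎

### C.2 Proof of Theorem 3(b) and 3(c)

Write $R_i(X)=\mathcal E_i(X)^{1/2}$.

**Lemma 2.** *Take an even rule with $v\le v_0$ and a point $x$ with $\|x-w_0\|\le C$. Let $\hat w$ be the ideal output for the covariances $\Sigma_j=\operatorname{Cov}\epsilon_j(x;\zeta)$. Then*

$$|R_i(\bar w)-R_i(\hat w)|\le Cv\big(\beta+\|w^*-x\|\big). \tag{12}$$

*Under Assumption 3, also*

$$v+\|w^*-w_i^\circ\|\le CR_i(\hat w),\qquad\text{where }w_i^\circ=\arg\min F_i. \tag{13}$$

*Proof.* Since $\|\nabla F_i\|^2\le2L(F_i-\min F_i)$, the function $\sqrt{F_i-\min F_i}$ is Lipschitz. Hence $|R_i(X)-R_i(Y)|\le C\|X-Y\|_2$.

Let $\xi=\sum_j\nu_j\xi_j$. The vectors $\xi$ and $N(x)$ are centered, have the same covariance, and have $L^4$ norm at most $Cv$. We make three comparisons.

- Part (a) and Assumption 2 give $\|\bar w-w^*+H^{-1}N(x)\|_2\le Cv(\beta+\|w^*-x\|)$.
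- From $\nabla f(\hat w)=-\xi$ we get $\|\hat w-w^*\|\le\|\xi\|/\mu$. The Lipschitz Hessian then gives $\|\hat w-w^*+H^{-1}\xi\|_2\le Cv^2$.
- By a second-order Taylor expansion at $w^*$, the values of $\mathcal E_i$ at $w^*-H^{-1}N(x)$ and $w^*-H^{-1}\xi$ differ by at most $Cv^3$. The values of $R_i$ therefore differ by at most $Cv^{3/2}$.

Together these prove (12).

For (13), strong convexity of $F_i$ and smoothness of $f$ give

$$CR_i(\hat w)\ge L\|\hat w-w_i^\circ\|_2\ge\|\xi+\nabla f(w_i^\circ)\|_2\ge\|\xi\|_2\ge\sigma_0v.$$

Combining this with $\|w^*-w_i^\circ\|\le\|\hat w-w_i^\circ\|_2+Cv$ proves (13). ∎

**Part (b).** Apply Lemma 2 at both profiles with the same point $x=w^*(m)$, so that the two ideal outputs belong to the same instance. Primes denote quantities at $m'$. For the square-root rule, $v\le v'$ and $\beta\le\beta'$. Choose $\beta_0$ small enough that $v'\le v_0$.

By Theorem 1, some deviating client $i$ has $R_i(\hat w)\le R_i(\hat w')=:R$. By (13) at both profiles, $v'\le CR$ and $\|w^*(m')-x\|\le CR$. Now (12) gives

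$$R_i(\bar w)\le(1+C\beta')R,\qquad R_i(\bar w')\ge R-Cv'\beta'-Cv'R\ge(1-C\beta')R.$$

For small $\beta_0$, dividing and squaring proves the claim.

**Part (c).** The proof of Theorem 2(a) uses (3) on two families of Gaussian quadratic instances, and both satisfy Assumptions 1 and 2. Along the profiles $Tm$ and $Tm'$, $v$ is proportional to $T^{-1/2}$ and $\beta\to0$. So (12) with $x=w^*$ gives $R_i(\bar w)=R_i(\hat w)+o(T^{-1/2})$.

In the first family, $R_i(\hat w)$ does not depend on $T$. In the second, it is a positive constant times $T^{-1/2}$. In both cases, letting $T\to\infty$ in the hypothesis gives (3) for the ideal output. The proof in Appendix B then applies unchanged. ∎
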